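# Dunkl Processes of Type A without a Symmetric Initial Condition: the Large-N Distance from Dyson's Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dunkl process of type $A$ describes $N$ Brownian particles on the line which repel each other and trade places. If its initial condition is symmetrized, it is Dyson's model with $\beta=2k$ and uniformly random labels. We determine how far this equivalence extends to a deterministic initial configuration $x$. Let $a$ be the centred configuration divided by $\sqrt{Nkt}$. We bound the total variation distance between the two laws at time $t$ from below, for all $N\ge2$ and $k>0$. We then compute this distance as $N\to\infty$, uniformly in $x$, $t$ and $k\ge k_0$, for any fixed $k_0>0$. It is asymptotically the distance between a product of rescaled free Poisson laws and a product of semicircle laws. The reason is that, for bounded $|a|$, the ratio of the Dunkl kernel to its symmetrization is asymptotic in probability to an explicit product. In the same regime we classify all limit profiles. The profile is Gaussian exactly when no particle carries a positive fraction of $|a|^2$, and contiguity is lost at the Baik–Ben Arous–Péché threshold. The uniformity in $k$ also gives the cutoff profile of the Polychronakos–Frahm exchange dynamics.

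## 1. Introduction

We study $N$ labelled Brownian particles on the line with logarithmic repulsion. Two processes describe such a system. In Dyson's Brownian motion model [1], the repulsion has strength $\beta/2$ and the particles keep their order. The Dunkl process of type $A$ [2, 3] is generated by $\frac12\sum_iT_i^2$, where

$$T_i=\frac{\partial}{\partial x_i}+k\sum_{j\ne i}\frac{1-\sigma_{ij}}{x_i-x_j}\tag{1}$$

and $\sigma_{ij}$ swaps two coordinates. Here the repulsion has strength $k$, and particles $i$ and $j$ also trade places at rate $k/(x_i-x_j)^2$. The transition probability density (TPD) involves the Dunkl kernel $E_k(x,y)=V_k\mathrm e^{x\cdot y}$, where $V_k$ is Dunkl's intertwining operator.

Andraus, Katori and Miyashita [4, Theorem 1], following an observation of Demni, showed that the two processes are equivalent when $\beta=2k$ and the initial condition is symmetric. From this they obtained $V_k$ on symmetric polynomials and the freezing limit $k\to\infty$. They left the non-symmetric case for further work, and they noticed a resemblance to the Polychronakos–Frahm (PF) spin chain [5, 6]. We ask how large an error is made if their equivalence is used without the symmetry hypothesis.

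The closest earlier work is that of Andraus and Miyashita [7]. They computed the first-order effect of an asymmetric initial condition, which is of order $t^{-1/2}$ at long times and $(\beta t)^{-1/2}$ at strong coupling. Andraus [8] studied the relaxation exponents of the exchanges and related them to the PF chain. These results describe the last stage of relaxation, when the error is already small. The recent bounds [9] and probabilistic representation [10] for $E_k$ concern a fixed root system. For $N\to\infty$ there are limit theorems for empirical measures [11] and a cutoff theorem for Dyson's model in a harmonic potential [12], but in type $A$ these do not see the labels.

We obtain the error at every stage of relaxation, for $N\to\infty$ and $k$ bounded away from zero. It is governed by the vector

$$a=\frac{x-\bar x\mathbf 1}{\sqrt{Nkt}},\qquad \bar x=\frac1N\sum_ix_i .\tag{2}$$

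When $|a|$ is bounded, the TPD is asymptotically its symmetrization multiplied by

$$\prod_{i=1}^N\Big[1-\frac{(x_i-\bar x)(y_i-x_i)}{Nkt}\Big]^{-1},\tag{3}$$

in the sense of convergence in probability under the symmetrized law.

A single factor of (3) is well known. It appears in Biane's transition kernel for free Brownian motion [13] and in the spectral measure of a spiked Wigner matrix [14], whose atom reflects the Baik–Ben Arous–Péché (BBP) transition [15, 16]. Likewise, a single label jumps at the rates of the one-particle eigenvector moment flow [17]. What is new, to our knowledge, is the description of all $N$ labels together in total variation. We read the eigenvalue equation of $E_k$ as a system on the symmetric group, as in [18, 10], and show that its approximate solutions are stable as $N$ grows.

In Section 2 we derive this system and a lower bound valid for all $N\ge2$ and $k>0$ (Theorem 2). Section 3 controls the positions and finitely many labels. In Section 4, for $k\ge k_0$ and $N\to\infty$, we prove (3) (Theorem 5), compute the distance (Theorem 6) and classify its limit profiles (Theorem 7). Section 5 treats the freezing regime and the PF chain (Theorem 8). Two lemmas on permutations are proved in the appendices.

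## 2. Dunkl Processes and Dyson's Model with Random Labels

### 2.1. Dunkl processes

Let $N\ge2$ and $k>0$, and let $|\cdot|$ be the Euclidean norm. Let $\pi_k$ be the probability density on $\mathbb R^N$ proportional to $\mathrm e^{-|y|^2/2}\prod_{i<j}|y_i-y_j|^{2k}$. The TPD of the Dunkl process is

$$p_k(t,y|x)=t^{-N/2}\pi_k(y/\sqrt t)\,\mathrm e^{-|x|^2/2t}E_k(x,y/t).\tag{4}$$

We use four standard facts; see [19], and [20] for (F2).

- **(F1)** $E_k$ is entire and symmetric in its two arguments. It satisfies $E_k(cx,y)=E_k(x,cy)$, $E_k(\rho x,\rho y)=E_k(x,y)$ for $\rho\in S_N$, and $T_iE_k(\cdot,y)=y_iE_k(\cdot,y)$.
- **(F2)** $E_k(x,y)=\int\mathrm e^{x\cdot\xi}\mu_y(\mathrm d\xi)$, where $\mu_y$ is a probability measure on the convex hull of the permutations of $y$.
- **(F3)** $\int E_k(x,y)^2\pi_k(y)\,\mathrm dy=\mathrm e^{|x|^2}E_k(x,x)$.
- **(F4)** The densities (4) form a Feller semigroup whose generator is $\frac12\sum_iT_i^2$ on $C_c^\infty$. On polynomials the semigroup acts as $\exp(\frac t2\sum_iT_i^2)$.

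By (F2), $E_k(\cdot,y)$ is positive and log-convex, and its derivatives of order $r$ are at most $|y|^r\mathrm e^{|x||y|}$. This justifies all differentiations under the integral sign below. It also follows from (F2) that (4) is unchanged when $x$ and $y$ are shifted by the same multiple of $\mathbf 1=(1,\dots,1)$.

The symmetrized density is

$$\bar p_k(t,y|x)=\frac1{N!}\sum_{\rho\in S_N}p_k(t,y|\rho x)=\frac1{N!}\sum_{\rho\in S_N}p_k(t,\rho y|x).$$

By [4, Theorem 1], it is the law of Dyson's model with $\beta=2k$ after an independent uniform relabelling. Our object is the total variation distance

$$d_{N,k}(t,x)=\frac12\int|p_k(t,y|x)-\bar p_k(t,y|x)|\,\mathrm dy .\tag{5}$$

### 2.2. Scaling and the exchange identity

Put $\varepsilon=1/(Nk)$. Translation and scaling give $d_{N,k}(t,x)=d_{N,k}(\varepsilon,a)$, with $a$ as in (2). This vector is *centred*, meaning that $\sum_ia_i=0$.

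For any $a\in\mathbb R^N$ we write $p(y)=p_k(\varepsilon,y|a)$, and we define $\bar p$ in the same way. Let $Y(u)$ be the Dunkl process started from $a$ and observed at time $\varepsilon u$, so that $Y=Y(1)$ has density $p$. Its semigroup $P_u$ has generator

$$\mathcal G=\frac\varepsilon2\Delta+\frac1N\sum_{i<j}\Big[\frac{\partial_i-\partial_j}{y_i-y_j}-\frac{1-\sigma_{ij}}{(y_i-y_j)^2}\Big].\tag{6}$$

Let $D_i=\varepsilon T_i$ act on the variable $a$. The Gaussian factor in (4) is symmetric, so (F1) gives

$$D_ip=\varepsilon\frac{\partial p}{\partial a_i}+\frac1N\sum_{j\ne i}\frac{p-\sigma_{ij}p}{a_i-a_j}=(y_i-a_i)p .\tag{7}$$

By (F1), $\sigma_{ij}$ may be taken to act on $y$ instead of $a$. The same calculation at time $u$ shows that, for a polynomial $F$,

$$P_u(y_iF)(a)=(a_i+uD_i)P_uF(a).\tag{8}$$

For $J\subset\{1,\dots,N\}$, let $\mathcal L_J=\frac1N\sum_{j<l,\ j,l\in J}(1-\sigma_{jl})$.

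**Lemma 1.** *Suppose that $a_i\ne a_j$ whenever $i\notin J$ and $j\in J$. Then*

$$\mathcal L_Jp+\frac1N\sum_{i\notin J,\,j\in J}\frac{a_j}{a_j-a_i}(p-\sigma_{ij}p)=\Big[\sum_{j\in J}a_j(y_j-a_j)-e_J\Big]p,\tag{9}$$

*where $\int e_J^2\,p\,\mathrm dy\le\varepsilon|a|^2$.*

*Proof.* Multiply the $j$-th equation in (7) by $a_j$ and sum over $j\in J$. This gives (9), first for distinct coordinates and then by continuity. The error term is $e_J=\varepsilon\,\partial_\xi\log p$, where the derivative is taken in $a$ along the fixed vector $\xi=(a_j1_{j\in J})_j$.

Log-convexity of $E_k$ gives $\partial_\xi^2\log p\ge-|\xi|^2/\varepsilon$. Since $\int\partial_\xi^2p=0$,

$$\int(\partial_\xi\log p)^2p=-\int p\,\partial_\xi^2\log p\le|\xi|^2/\varepsilon .\qquad\square$$

### 2.3. A lower bound

**Theorem 2.** *For all $N\ge2$, $k>0$, $t>0$ and $x\in\mathbb R^N$,*

$$d_{N,k}(t,x)\ge\frac{|a|^2}{4(1+\varepsilon)+\frac{N+1}{N-1}|a|^2}.\tag{10}$$

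*Proof.* By (8), $\mathbb EY_i=a_i$ and $\operatorname{Cov}(Y_i,Y_j)=(1+\varepsilon)\delta_{ij}-1/N$. If the process starts from $\rho a$, then $a\cdot Y$ therefore has mean $a\cdot\rho a$ and variance $(1+\varepsilon)|a|^2$. For uniform $\rho$, the number $a\cdot\rho a$ has mean zero and variance $|a|^4/(N-1)$.

Take $g(y)=a\cdot y-|a|^2/2$. The Cauchy–Schwarz inequality gives

$$|a|^4=\Big(\int g\,(p-\bar p)\Big)^2\le2d_{N,k}\int g^2(p+\bar p)=2d_{N,k}\Big[2(1+\varepsilon)|a|^2+\frac{|a|^4}2+\frac{|a|^4}{N-1}\Big].\qquad\square$$

## 3. Positions and Tagged Particles

### 3.1. The one-particle laws

Let $\nu_0(\mathrm ds)=\frac1{2\pi}\sqrt{4-s^2}\,\mathrm ds$ be the semicircle law on $[-2,2]$. For $b\in\mathbb R$ define

$$w_b(s)=1-bs+b^2,\qquad\phi_b=1/w_b,\qquad\nu_b=\phi_b\,\nu_0+(1-b^{-2})_+\,\delta_{b+1/b},\tag{11}$$

where the atom is absent for $|b|\le1$. For $b\neq0$, the measure $\nu_b$ is an affine image of a free Poisson law.

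We write $\nu(f)=\int f\,\mathrm d\nu$. The function $\phi_b$ is the generating function of the Chebyshev polynomials orthonormal for $\nu_0$, and $\phi_b=b^{-2}\phi_{1/b}$. Hence

$$\nu_0(\phi_b)=\min(1,b^{-2}),\qquad w_b\,\nu_b=\nu_0,\qquad\nu_0(\phi_b^2)=\frac1{1-b^2}\quad(|b|<1).\tag{12}$$

It follows that $\nu_b$ is a probability measure with mean $b$ and variance one. Note that $w_b>0$ on $(-2,2)$ and $w_b\ge0$ on the support of $\nu_b$. Throughout, $S_1,S_2,\dots$ are independent with law $\nu_0$.

### 3.2. The positions

Fix $k_0>0$ and $A\ge1$, and assume that $k\ge k_0$ and $|a|\le A$. Constants may depend on $k_0$ and $A$. In particular, $\varepsilon=O(1/N)$.

Let $z_N=(z_{1,N},\dots,z_{N,N})$ be the increasing vector of zeros of the Hermite polynomial $H_N$, and put $\zeta=\sqrt{2/N}\,z_N$. It is classical that $\zeta$ is centred, that $\|\zeta\|_\infty\le2$ and $|\zeta|^2=N-1$, and that the empirical measure of $\zeta$ tends to $\nu_0$. Write $y^\uparrow$ for the increasing rearrangement of $y$, and $\hat\nu_y$ for its empirical measure. Set

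$$r_0=4A+2k_0^{-1/2},\qquad R=r_0+3,\qquad b_0=\frac1{20R},\qquad\Omega=\{y:|y^\uparrow-\zeta|\le r_0\}.$$

**Lemma 3.**

1. *$\mathbb P(Y\notin\Omega)\le\mathrm e^{-cN}$.*
2. *$\int_\Omega\mathrm e^{\xi\cdot y}p\,\mathrm dy\le C$ for all $|\xi|\le2A$.*
3. *Uniformly in $y\in\Omega$, we have $\|y\|_\infty\le R-1$, $\bar y=O(N^{-1/2})$, $\hat\nu_y\to\nu_0$ weakly, and*

$$\hat\nu_y(\phi_b)=1+b\bar y+O(b^2N^{-1/2})\qquad(|b|\le b_0).\tag{13}$$

*Proof.* 1. Put $\ell=|Y^\uparrow-\zeta|$. When $a=0$, the density of $Y^\uparrow$ on the ordered chamber is proportional to $\mathrm e^{-W/\varepsilon}$, where

$$W(y)=\frac{|y|^2}2-\frac2N\sum_{i<j}\log(y_j-y_i).$$

The Hessian of $W$ is at least the identity, and its minimum is at $\zeta$ [4, Appendix D]. Integration by parts gives

$$\mathbb E\ell^2\le\mathbb E\big[(Y^\uparrow-\zeta)\cdot\nabla W(Y^\uparrow)\big]=N\varepsilon=1/k .$$

Under a density with this convexity, a 1-Lipschitz function exceeds its mean by $r$ with probability at most $\mathrm e^{-r^2/2\varepsilon}$ [21]. So for $a=0$ and $r\ge r_0$ we have $\mathbb P(\ell>r)\le\mathrm e^{-r^2/8\varepsilon}$.

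By (F2) and (F3), $\int p_k(\varepsilon,y|a)^2/p_k(\varepsilon,y|0)\,\mathrm dy\le\mathrm e^{A^2/\varepsilon}$. For general $a$, the Cauchy–Schwarz inequality then gives

$$\mathbb P(\ell>r)\le\mathrm e^{A^2/2\varepsilon-r^2/16\varepsilon}\le\mathrm e^{-Nk_0r^2/32}\qquad(r\ge r_0).\tag{14}$$

2. Let $\tau$ be the exit time of $Y(u)$ from $[-R,R]^N$. By (8), $Y(u)$ is a martingale. Doob's inequality and (14) give

$$\mathbb P(\tau\le1)\le\mathbb E(\|Y\|_\infty-R+1)_+\le C\mathrm e^{-cN}.$$

On $\Omega$ we have $|\xi\cdot y|\le C\sqrt N$, so the event $\tau\le1$ contributes a bounded amount.

Put $\chi_{ij}=(\xi_i-\xi_j)(y_i-y_j)$. Inside the cube, (6) gives

$$\mathrm e^{-\xi\cdot y}\,\mathcal G\mathrm e^{\xi\cdot y}=\frac\varepsilon2|\xi|^2+\frac1N\sum_{i<j}\frac{\mathrm e^{-\chi_{ij}}-1+\chi_{ij}}{(y_i-y_j)^2}\le C+\frac CN\sum_{i<j}(\xi_i-\xi_j)^2\le C'.$$

The cube is permutation invariant. Apply Dynkin's formula to a non-negative function in $C_c^\infty$ that equals $\mathrm e^{\xi\cdot y}$ near the cube. This yields $\mathbb E[\mathrm e^{\xi\cdot Y};\tau>1]\le\mathrm e^{C'+\xi\cdot a}$.

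3. The first three claims follow from $|y^\uparrow-\zeta|\le r_0$. For (13), let $G(\omega)=\frac1N\sum_l(\omega-\zeta_l)^{-1}$. Hermite's differential equation gives $G^2-\omega G+1=-G'/N$.

At $\omega=b+1/b$, the left side equals $(G-b)(G-1/b)$, while $|G|\le2|b|$ and $|G'|\le4b^2$. Hence $\hat\nu_\zeta(\phi_b)=G/b=1+O(b^2/N)$. The function $\phi_b(s)-bs$ has Lipschitz constant $O(b^2)$ on $[-R,R]$. Replacing $\zeta$ by $y^\uparrow$ therefore changes its average by $O(b^2N^{-1/2})$. $\square$

### 3.3. Finitely many labels

**Lemma 4.** *Let $F$ be a fixed polynomial in $y_1,\dots,y_m$. For $N\ge m$, $k\ge k_0$ and $|a|\le A$,*

$$\mathbb EF(Y)=\int F\,\mathrm d\nu_{a_1}\cdots\mathrm d\nu_{a_m}+O(N^{-1/2}),\qquad\operatorname{Var}\big(\mathbb E[F(Y)\,|\,Y^\uparrow]\big)=O(\varepsilon).$$

*The constants depend only on $F$, $A$ and $k_0$.*

*Proof.* Denote the integral by $MF(a)$. The identity $w_b\nu_b=\nu_0$ gives

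$$M(y_iF)=a_iMF+\frac{MF-MF|_{a_i=0}}{a_i}.$$

By induction, $MF$ is a polynomial in $a_1,\dots,a_m$ of degree at most $\deg F$.

The last quotient equals $D_iMF+O(N^{-1/2})$. Indeed, in $D_iMF$ the derivative and the terms with $j\le m$ contribute $O(1/N)$. For $j>m$, the divided difference differs from the quotient by $O(|a_j|)$, and $\sum_j|a_j|\le A\sqrt N$.

By (8), the polynomial $Q_F=P_1F-MF$ thus satisfies

$$Q_{y_iF}=(a_i+D_i)Q_F+O(N^{-1/2}).$$

Restricting $Q_F$ to lines shows that $\sup_{|a|\le A}|\nabla Q_F|\le C\sup_{|a|\le A+1}|Q_F|$, where $C$ depends only on $\deg F$. On the ball $|a|\le A$ we also have $|D_iQ_F|\le(\varepsilon+\sqrt2)\sup|\nabla Q_F|$. Induction on the degree, for all $A$ at once, proves the first claim.

For the second claim, let $g$ be a symmetric polynomial. Then $\mathcal G(Fg)-F\mathcal Gg-g\mathcal GF=\varepsilon\nabla F\cdot\nabla g$. Differentiating $P_u(P_{1-u}F\cdot P_{1-u}g)$ in $u$ gives

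$$\operatorname{Cov}(F(Y),g(Y))=\varepsilon\int_0^1P_u(\nabla P_{1-u}F\cdot\nabla P_{1-u}g)(a)\,\mathrm du .$$

The same formula holds with $F=g$. By the Cauchy–Schwarz inequality,

$$\operatorname{Cov}(F(Y),g(Y))^2\le\operatorname{Var}(g(Y))\cdot\varepsilon\int_0^1P_u|\nabla P_{1-u}F|^2(a)\,\mathrm du .$$

To bound the integrand, let $\|Q\|$ be the sum of the absolute values of the coefficients of a polynomial $Q$. If $\deg Q\le q$, then $\|D_iQ\|\le(1+\varepsilon)q\|Q\|$ and $\big\||\nabla Q|^2\big\|\le q^2\|Q\|^2$. By (8), $\|P_uQ\|\le C_q\|Q\|$ for $u\le1$. Also $|Q(a)|\le A^q\|Q\|$. So the integrand is bounded independently of $N$.

Finally, $Y$ has Gaussian tails, so symmetric polynomials are dense among the square-integrable functions of $Y^\uparrow$. Taking the supremum over $g$ completes the proof. $\square$

## 4. The Joint Law of All Labels

### 4.1. The product formula

Put $\Phi(y)=\prod_{i=1}^N\phi_{a_i}(y_i)$. This is (3) in scaled variables. By (4), $p/\bar p$ is the ratio of the Dunkl kernel to its average over permutations.

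**Theorem 5.** *Let $N\to\infty$, with $k=k_N\ge k_0>0$ and with centred vectors $a=a^{(N)}$ of bounded norm. Then*

$$\frac p{\bar p}-\Phi\longrightarrow0\quad\text{in probability under }\bar p .$$

*Moreover, for every bounded continuous function $g$,*

$$\int g(p/\bar p)\,\bar p\,\mathrm dy-\mathbb E\,g\big(\Phi(S_1,\dots,S_N)\big)\longrightarrow0.\tag{15}$$

*Proof.* It suffices to prove the claims along a further subsequence of any given subsequence. Relabel so that $|a_1|\ge|a_2|\ge\cdots$, and assume that $a_i\to\alpha_i$ for each $i$. Let $m$ be the number of indices with $|\alpha_i|\ge b_0$. Put $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,N\}$, and factor $\Phi=\Phi_I\Phi_J$ accordingly. Constants may now depend on the subsequence.

For large $N$ we have $|a_j|\le b_0$ on $J$, and $|a_i-a_j|$ is bounded below for $i\in I$, $j\in J$. With $c_{ij}=a_j/(a_j-a_i)$, it follows that

$$\sum_{j\in J}|a_j|=O(\sqrt N),\qquad\sum_{j\in J}a_j=O(1),\qquad\frac1N\sum_{i\in I,\,j\in J}|c_{ij}|=O(N^{-1/2}).\tag{16}$$

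Let $\tilde p$ be the average of $p$ over permutations of the coordinates in $J$. We compare $p$ with $\tilde p$, and then $\tilde p$ with $\bar p$.

*Step 1: the small coordinates.* We claim that

$$\int_\Omega|p-\Phi_J\,\tilde p|\,\mathrm dy\to0.\tag{17}$$

Put $U=\log\Phi_J$ and $V=\sum_{j\in J}a_jy_j$. On $\Omega$ we have

$$U=V+O(1),\qquad|\sigma_{jl}U-U|\le4R(|a_j|+|a_l|)\le1\quad(j,l\in J).\tag{18}$$

We first show that $\Phi_J$ nearly solves the same equation as $p$. For $j\in J$ and $1\le l\le N$, set

$$q_{jl}=\frac{\phi_{a_j}(y_l)}{\phi_{a_j}(y_j)}-1=a_j(y_l-y_j)\phi_{a_j}(y_l).$$

For $j,l\in J$ we have $\sigma_{jl}\Phi_J=(1+q_{jl})(1+q_{lj})\Phi_J$. Therefore

$$\frac{\mathcal L_J\Phi_J}{\Phi_J}=-\frac1N\sum_{j,l\in J}q_{jl}-\frac1{2N}\sum_{j,l\in J}q_{jl}q_{lj}.$$

By (16), extending the first sum to all $l\le N$ costs $O(N^{-1/2})$. By (13),

$$\frac1N\sum_{l=1}^Nq_{jl}=w_{a_j}(y_j)\,\hat\nu_y(\phi_{a_j})-1=-a_j(y_j-a_j)+a_j\bar y+O(a_j^2N^{-1/2}).$$

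In the second sum, $q_{jl}q_{lj}=-a_ja_l(y_j-y_l)^2\big(1+O(|a_j|+|a_l|)\big)$, and

$$\frac1{2N}\sum_{j,l\in J}a_ja_l(y_j-y_l)^2=\frac1N\Big(\sum_{l\in J}a_l\Big)\Big(\sum_{j\in J}a_jy_j^2\Big)-\frac{V^2}N .$$

Using (16), $\bar y=O(N^{-1/2})$ and $V=O(\sqrt N)$, we obtain on $\Omega$

$$\frac{\mathcal L_J\Phi_J}{\Phi_J}=\sum_{j\in J}a_j(y_j-a_j)+O\Big(\frac{1+|V|}{\sqrt N}\Big).\tag{19}$$

We now compare (19) with (9). The set $\Omega$ is permutation invariant, and on it $\sigma_{ij}\Phi_J\le C\Phi_J$ for $i\in I$, $j\in J$. Hence

$$\int_\Omega|\Phi_J\mathcal L_Jp-p\,\mathcal L_J\Phi_J|\le\int_\Omega|e_J|\Phi_J\,p+\frac C{\sqrt N}\int_\Omega(1+|V|)\Phi_J\,p=O(N^{-1/2}).\tag{20}$$

The last estimate uses the Cauchy–Schwarz inequality, Lemma 1, (18) and Lemma 3(2). Lemma 3(2) also gives $\int_\Omega(\Phi_J+\Phi_J^{-1})p\le C$.

Almost every orbit of the permutations of $J$ is a copy of the symmetric group on $n=N-m$ letters. On each orbit, $f=p/\tilde p$ has average one. We apply Lemma 9 of Appendix A to $f$ and $U$.

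Hypothesis (a) of that lemma holds on $\Omega$ by (16) and (18). By Markov's inequality, hypothesis (b) holds with constant $K$, and hypothesis (c) holds with $\eta\le N^{-1/4}$, except on orbits of total $\tilde p$-mass at most $C/K+o(1)$. Writing $\langle\cdot\rangle$ for the orbit average, and letting $N\to\infty$ and then $K\to\infty$, we get

$$\int_\Omega\Big|p-\frac{\Phi_J}{\langle\Phi_J\rangle}\,\tilde p\Big|\to0 .$$

It remains to show that $\langle\Phi_J\rangle\to1$ uniformly on $\Omega$. Along any sequence of orbits, Lemma 10 couples $\Phi_J$ with $\prod_{j\in J}\phi_{a_j}(S_j)$ so that their difference tends to zero in probability. Both have bounded second moments, by (A.2) and (12), and the latter has mean one. This proves (17).

*Step 2: the large coordinates.* Let $\Lambda\subset(-2,2)$ be a compact interval. We claim that

$$\int_{\Omega\cap\{(y_1,\dots,y_m)\in\Lambda^m\}}|\tilde p-\Phi_I\,\bar p|\,\mathrm dy\to0.\tag{21}$$

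This is trivial if $m=0$, so let $m\ge1$. We have $a_i/(a_i-a_j)=1-c_{ij}$. Lemma 1 for the set $I$, together with (16), gives

$$\Big\|\sum_{i\in I}\Big(w_{a_i}(y_i)\,p-\frac1N\sum_{j\in J}\sigma_{ij}p\Big)\Big\|_{L^1}=O(N^{-1/2}).\tag{22}$$

We test this against bounded measurable functions $F(y^\uparrow;s_1,\dots,s_m)$, where $s\in[-R,R]^m$ and $F=0$ unless $y^\uparrow\in\Omega$. Write $\mathbb EF$ for $\mathbb EF(Y^\uparrow;Y_1,\dots,Y_m)$. Let $v_i=\max(w_{\alpha_i},0)$, and define commuting operators

$$B_iF=\int F\,\hat\nu_y(\mathrm ds_i)-v_i(s_i)F .$$

By Lemma 4, the law of $Y_i$ tends to $\nu_{\alpha_i}$, on whose support $v_i=w_{\alpha_i}$. So $\mathbb E[|w_{a_i}-v_i|(Y_i);\Omega]\to0$, and (22) implies $|\mathbb E\sum_iB_iF|\le o(1)\|F\|_\infty$. Apply this with $\int_0^T\exp(u\sum_iB_i)F\,\mathrm du$ in place of $F$. For fixed $T$ we obtain

$$\mathbb EF=\mathbb E\Big[\prod_{i\in I}\mathrm e^{TB_i}F\Big]+o(1)\|F\|_\infty .\tag{23}$$

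Duhamel's expansion gives $\mathrm e^{TB_i}=\mathrm e^{-Tv_i}+K_i$. The operator $K_i$ has the following kernel with respect to $\hat\nu_y$:

$$\kappa_i(s,s')=\sum_{r\ge1}\ \int_{u_0+\dots+u_r=T}\mathrm e^{-u_0v_i(s)}\prod_{l=1}^{r-1}\hat\nu_y(\mathrm e^{-u_lv_i})\ \mathrm e^{-u_rv_i(s')}\,\mathrm du_1\cdots\mathrm du_r,$$

where all $u_l\ge0$. This kernel is non-negative and continuous. By Lemma 3(3), it converges uniformly to the kernel $\kappa_i^0$ obtained by replacing $\hat\nu_y$ with $\nu_0$.

Next we bound the growth in $T$. For $\mu>0$, the function $\psi=1/(v_i+\mu)$ satisfies $\nu_0(\psi)<\nu_0(\phi_{\alpha_i})\le1$. For large $N$, therefore, $B_i\psi=\hat\nu_y(\psi)-1+\mu\psi\le\mu\psi$. By positivity, the operator norms on bounded functions satisfy

$$\|K_i\|\le\|\mathrm e^{TB_i}\|\le C_\mu\mathrm e^{\mu T}.$$

Now suppose that $F$ vanishes for $s\notin\Lambda^m$. Let $\delta=\min_i\min_\Lambda v_i>0$ and take $\mu=\delta/2m$. Replacing the factors $\mathrm e^{TB_i}$ in (23) by $K_i$, one at a time, costs at most $C\mathrm e^{-\delta T/2}\|F\|_\infty$, with $C$ independent of $T$. The remaining term is

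$$\mathbb E\int\mathbb E\Big[\prod_{i\in I}\kappa_i(Y_i,s_i)\,\Big|\,Y^\uparrow\Big]F(Y^\uparrow;s)\ \hat\nu_Y^{\otimes m}(\mathrm ds).$$

By Lemma 4 and polynomial approximation of the kernels $\kappa_i^0$, the conditional expectation converges on $\Omega$ in probability, uniformly in $s$, to $\prod_i\int\kappa_i^0(s',s_i)\,\nu_{\alpha_i}(\mathrm ds')$.

Since $v_i\nu_{\alpha_i}=\nu_0$, the measure $\nu_{\alpha_i}$ is invariant under the limiting semigroup. This says that

$$\int\kappa_i^0(s',s)\,\nu_{\alpha_i}(\mathrm ds')=(1-\mathrm e^{-Tv_i(s)})\,\phi_{\alpha_i}(s)\qquad(s\in\Lambda).$$

Letting $N\to\infty$ and then $T\to\infty$, we conclude that

$$\mathbb EF=\mathbb E\int F\,\Phi_I\,\mathrm d\hat\nu_Y^{\otimes m}+o(1)\|F\|_\infty .$$

Under $\bar p$, the ordered configuration has the same law as under $p$, and the first $m$ coordinates are drawn from it without replacement. The right side is therefore $\int F\Phi_I\bar p+o(1)\|F\|_\infty$. The sign of $\tilde p-\Phi_I\bar p$ depends only on $(y^\uparrow,y_1,\dots,y_m)$. Taking $F$ to be this sign on the domain of integration proves (21).

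*Step 3: conclusion.* Apply Lemma 10 to a vector $\xi$ with law $\bar p$ conditioned on $\Omega$, taking $b_j=a_j1_{j\in J}$. In the resulting coupling, $\Phi_J(\xi)-\Phi_J(S)\to0$ in probability. The same holds for $\Phi_I$, because $\phi_b(s)$ is continuous on $\mathbb R\times(-2,2)$. Both $\Phi_I(S)$ and $\Phi_J(S)$ have mean at most one, so all these variables are tight.

Now write

$$\frac p{\bar p}-\Phi=\frac{p-\Phi_J\tilde p}{\bar p}+\Phi_J\,\frac{\tilde p-\Phi_I\bar p}{\bar p}.$$

Both terms tend to zero in probability, by Lemma 3(1), (17) and (21), on letting $\Lambda$ increase to $(-2,2)$. The coupling then gives (15). $\square$

### 4.2. The distance

Define

$$\Psi(a)=\big\|\nu_{a_1}\otimes\dots\otimes\nu_{a_N}-\nu_0^{\otimes N}\big\|_{\rm TV}=1-\mathbb E\min\Big(1,\prod_{i=1}^N\phi_{a_i}(S_i)\Big).$$

**Theorem 6.** *For every $k_0>0$, with $a$ given by (2),*

$$\lim_{N\to\infty}\ \sup_{k\ge k_0,\ t>0,\ x\in\mathbb R^N}\big|d_{N,k}(t,x)-\Psi(a)\big|=0.$$

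*Along any sequence of parameters with $N\ge2$ and $k\ge k_0$, we have $d_{N,k}(t,x)\to0$ if and only if $|a|\to0$.*

*Proof.* For the first claim it suffices to consider sequences along which $|a|$ is bounded or tends to infinity. In the bounded case, $1-d_{N,k}=\int\min(1,p/\bar p)\,\bar p$, so (15) applies. In the other case, $d_{N,k}\to1$ by (10). The proof of Theorem 2, applied to the two product measures, gives $\Psi(a)\ge|a|^2/(4+|a|^2)\to1$.

For the second claim, necessity follows from (10). Suppose that $|a|\to0$. Along a subsequence with $N\to\infty$, (12) gives $\operatorname{Var}\Phi(S)\to0$, so $\Psi(a)\to0$.

For fixed $N$, take $J=\{1,\dots,N\}$ in Lemma 1. This gives $\|\mathcal L_Jp\|_{L^1}\le(\sqrt{1+\varepsilon}+\sqrt\varepsilon)|a|$. On each orbit, the kernel of $\mathcal L_J$ consists of the constants. Hence $\|p-\bar p\|_{L^1}\le C_N\|\mathcal L_Jp\|_{L^1}\to0$. $\square$

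### 4.3. Limit profiles

For non-constant configurations $x=x^{(N)}$ and couplings $k_N\ge k_0$, define the time scale and the shape by

$$t_N=\frac{|x-\bar x\mathbf 1|^2}{Nk_N},\qquad\theta^{(N)}=\frac{x-\bar x\mathbf 1}{|x-\bar x\mathbf 1|}.$$

At time $t_N/r^2$ we have $a=r\theta^{(N)}$. We extend $\theta^{(N)}$ by zeros and assume that

$$\|\theta^{(N)}-\theta\|_\infty\to0\quad\text{for some }\theta\in\ell^2\text{ with }|\theta|\le1.\tag{24}$$

Every sequence has a subsequence satisfying (24) once its coordinates are ordered by decreasing modulus. Conversely, every such $\theta$ occurs. Put $\gamma=\sqrt{1-|\theta|^2}$, keep a slowly growing number of coordinates of $\theta$, fill the rest alternately with $\pm\gamma/\sqrt N$, and then centre and normalize.

Let $Z$ be a standard normal variable independent of the $S_i$, and set

$$L_0=\mathrm e^{r\gamma Z-r^2\gamma^2/2},\qquad L_1=\prod_{i\ge1}\frac1{1-r\theta_iS_i+r^2\theta_i^2},\qquad\Psi_\theta(r)=1-\mathbb E\min(1,L_0L_1).$$

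The product converges almost surely and in $L^1$. Indeed, after finitely many factors are removed, it is a martingale bounded in $L^2$, by (12).

**Theorem 7.** *Assume $k_N\ge k_0>0$ and (24).*

1. *For every $r>0$, we have $d_{N,k_N}(t_N/r^2,x^{(N)})\to\Psi_\theta(r)$.*
2. *We have $\Psi_0(r)=\operatorname{erf}(r/\sqrt8)$. In general, $\log(1-\Psi_\theta(r))=-\gamma^2r^2/8+o(r^2)$ as $r\to\infty$. If $\theta\ne0$, then $\Psi_\theta$ is not of the form $\operatorname{erf}(cr)$.*
3. *At time $t_N/r^2$, the law $p$ is contiguous to $\bar p$ if and only if $r\|\theta\|_\infty\le1$. Here contiguity means that events whose $\bar p$-probability tends to zero also have $p$-probability tending to zero.*

*Proof.* 1. By (12) and Scheffé's lemma, $b\mapsto\phi_b$ is continuous in $L^1(\nu_0)$. If $m_N\to\infty$ slowly enough, then $\prod_{i\le m_N}\phi_{a_i}(S_i)\to L_1$ in $L^1$. Moreover, $\sum_{j>m_N}a_j^2\to r^2\gamma^2$ and $\max_{j>m_N}|a_j|\to0$.

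We have $\log\phi_b(s)=bs+\frac12b^2(s^2-2)+O(|b|^3)$. By Lindeberg's theorem, the product of the remaining factors tends in law to $L_0$. By (15), $p/\bar p$ tends in law to $L_0L_1$ under $\bar p$. This proves the claim.

2. A Gaussian integral gives $\mathbb E\min(1,L_0)=\operatorname{erfc}(\gamma r/\sqrt8)$. Since $\mathbb EL_1\le1$, Jensen's inequality gives the upper bound in

$$\mathbb E\min(1,L_0)\;\mathbb E\min(1,L_1)\le1-\Psi_\theta(r)\le\mathbb E\min(1,L_0).\tag{25}$$

The lower bound follows from $\min(1,uv)\ge\min(1,u)\min(1,v)$. Next, the Cauchy–Schwarz and Jensen inequalities give

$$2\,\mathbb E\min(1,L_1)\ge\big(\mathbb E\sqrt{L_1}\big)^2\ge\prod_i\nu_0(w_{r\theta_i})^{-1}=\prod_i(1+r^2\theta_i^2)^{-1}=\mathrm e^{-o(r^2)}.$$

This proves the asymptotics, which force $c=\gamma/\sqrt8$ if $\Psi_\theta(r)=\operatorname{erf}(cr)$.

If $\theta\ne0$, however, $L_1$ is not constant and the upper bound in (25) is strict. For $\gamma>0$ this is because $v\mapsto\mathbb E\min(1,vL_0)$ is strictly concave. For $\gamma=0$ it is because $\mathbb P(L_1<1)>0$.

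3. Le Cam's first lemma [22, Lemma 6.4] says that contiguity holds exactly when the limit in law of $p/\bar p$ under $\bar p$ has mean one. By (12), this mean is $\prod_i\min(1,(r\theta_i)^{-2})$. $\square$

### 4.4. One displaced particle

Suppose that one particle starts to the right of the origin and all the others start at the origin. Then $\theta=(1,0,0,\dots)$ and $\gamma=0$. On $(-2,2)$ we have $\phi_r(s)<1$ exactly when $s<r$. Hence

$$\Psi_\theta(r)=\int_{-2}^{\min(r,2)}(1-\phi_r)\,\mathrm d\nu_0=\begin{cases}\dfrac2\pi\Big(1-\dfrac1{r^2}\Big)\arcsin\dfrac r2+\dfrac{(r^2+2)\sqrt{4-r^2}}{4\pi r},&0<r\le2,\\[3mm]1-r^{-2},&r\ge2.\end{cases}$$

Thus the limiting distance falls linearly, as $1-t/t_N$, until $t=t_N/4$. At long times it behaves like $\frac4{3\pi}\sqrt{t_N/t}$, whereas the Gaussian profile behaves like $\frac1{\sqrt{2\pi}}\sqrt{t_N/t}$. This profile therefore lies below the Gaussian one at short times and above it at long times.

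The loss of contiguity also has a simple meaning here. For $r>1$, Lemma 4 shows that with limiting probability $1-r^{-2}$ the displaced label is still outside the semicircle, near $r+1/r$.

## 5. The Freezing Regime

Theorem 6 is uniform in $k$, so we may let $k\to\infty$ before $N\to\infty$. Consider the Markov chain on permutations with generator

$$\sum_{i<j}\frac{\sigma_{ij}-1}{(z_{i,N}-z_{j,N})^2},$$

where $\sigma_{ij}$ now swaps the labels at sites $i$ and $j$. Up to an additive constant, this is the PF Hamiltonian discussed in [4]; its connection with the Dunkl jumps is made in [8]. Let $d_N^{\rm PF}(s)$ be its total variation distance from the uniform law at time $s$, starting from the identity.

**Theorem 8.** *For every $c\in\mathbb R$,*

$$\lim_{N\to\infty}d_N^{\rm PF}\big(\tfrac12\log N+c\big)=\operatorname{erf}\big(\mathrm e^{-c}/\sqrt8\big).$$

*Proof.* Fix $N$ and $s>0$, and put $u_0=1/(\mathrm e^{2s}-1)$ and $a=\sqrt{u_0}\,\zeta$. Consider the process started from $a$ with generator (6) at $\varepsilon=0$. Since $\frac1N\sum_{j\ne i}(\zeta_i-\zeta_j)^{-1}=\zeta_i/2$, its ordered positions are $\sqrt{u_0+u}\,\zeta$. The labels at sites $i$ and $j$ are swapped at rate

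$$\frac1{2(u_0+u)(z_{i,N}-z_{j,N})^2}.$$

At $u=1$ they have the law of the PF chain at time $\frac12\log(1+1/u_0)=s$.

As $k\to\infty$, the moments $P_1F(a)=\mathrm e^{\mathcal G}F(a)$ converge to those of this process. By the variance bound in Lemma 4 with $m=N$, the conditional moments given $Y^\uparrow$ converge in probability to the same limits. The limiting law has one atom in each open chamber $\mathcal C$. Therefore

$$d_{N,k}(\varepsilon,a)=\frac12\,\mathbb E\sum_{\mathcal C}\Big|\mathbb P(Y\in\mathcal C\,|\,Y^\uparrow)-\frac1{N!}\Big|\longrightarrow d_N^{\rm PF}(s).$$

Theorem 6 now gives $d_N^{\rm PF}(s)-\Psi(a)\to0$ as $N\to\infty$, uniformly in $s$. For $s=\frac12\log N+c$ we have $|a|^2=(N-1)u_0\to\mathrm e^{-2c}$ and $\|a\|_\infty\to0$. The central limit argument in Theorem 7 gives $\Psi(a)\to\operatorname{erf}(\mathrm e^{-c}/\sqrt8)$. $\square$

Lacoin [23] found a profile of this form for the exclusion process on the circle.

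## 6. Concluding Remarks

For $k$ bounded away from zero, the symmetry hypothesis in the equivalence of [4] can be dropped with vanishing error exactly when $|x-\bar x\mathbf 1|^2=o(Nkt)$. Outside this range, Theorem 2 bounds the error from below, and Theorem 6 gives its value for large $N$. The coupling enters that value only through the product $kt$. After this change of time, the limiting distance is the same at every fixed temperature and in the freezing regime.

Our method has three limitations. It gives no rate of convergence. The product formula holds in probability and for bounded $|a|$, so it is not a pointwise expansion of $E_k$. Finally, we have not treated $k\to0$. When $Nk$ stays bounded, the estimate of $e_J$ in Lemma 1 is no longer small, and we expect other one-particle laws to replace $\nu_b$.

## Appendix A. Stability of Approximate Ground States on the Symmetric Group

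Let $\langle\cdot\rangle$ be the uniform average on the symmetric group on $n$ letters. Sums over $\sigma$ run over transpositions, and $\nabla_\sigma f=\sigma f-f$. Put

$$\mathcal L=\frac1n\sum_\sigma(1-\sigma),\qquad\mathcal E(f,g)=\frac1{2n}\sum_\sigma\langle\nabla_\sigma f\,\nabla_\sigma g\rangle .$$

We use the spectral gap of random transpositions [24] and their modified logarithmic Sobolev inequality [25]. These state that, for $g>0$ and a constant $C_0$ independent of $n$,

$$\operatorname{Var}f\le\mathcal E(f,f),\qquad\langle g\log g\rangle-\langle g\rangle\log\langle g\rangle\le C_0\,\mathcal E(g,\log g).\tag{A.1}$$

The treatment of the weight below is in the spirit of the perturbation theory of Aida and Shigekawa [26].

**Lemma 9.** *Fix $K$. For each $n$, let $f>0$ satisfy $\langle f\rangle=1$, and let $\Phi=\mathrm e^U$. Suppose that*

- *(a) $|\langle U\rangle|\le K$, and pointwise $|\nabla_\sigma U|\le1$ and $\frac1n\sum_\sigma(\nabla_\sigma U)^2\le K$;*
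- *(b) $\langle f(\Phi+\Phi^{-1})\rangle\le K$;*
- *(c) $\eta:=\langle|\Phi\mathcal Lf-f\mathcal L\Phi|\rangle=o(1/\log n)$.*

*Then $\big\langle|f-\Phi/\langle\Phi\rangle|\big\rangle\to0$ as $n\to\infty$.*

*Proof.* By (a), $\mathcal E(\mathrm e^{qU},qU)\le Kq^2\langle\mathrm e^{qU}\rangle$ for real $q$. Herbst's argument [21] applied to (A.1) then gives

$$\langle\Phi^q\rangle\le\exp(K|q|+C_0Kq^2).\tag{A.2}$$

Put $h=f/\Phi$. Then $\Phi\mathcal Lf-f\mathcal L\Phi=\frac1n\sum_\sigma\Phi\,(\sigma\Phi)\,(h-\sigma h)$. Multiplying by $\psi(h)$, where $0\le\psi\le1$, and averaging gives

$$\frac1{2n}\sum_\sigma\big\langle\Phi\,(\sigma\Phi)\,\nabla_\sigma h\,\nabla_\sigma\psi(h)\big\rangle\le\eta .\tag{A.3}$$

We first show that $f$ puts little mass where $h$ is large. For $M\ge1$, let $h_M=\min(\max(h,1),\mathrm e^M)$ and $g=\Phi^2h_M$. Write $u=\nabla_\sigma U$ and $v=\frac12\nabla_\sigma\log h_M$. Then

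$$\nabla_\sigma g\,\nabla_\sigma\log g=4\sqrt{g\,\sigma g}\;(u+v)\sinh(u+v),$$

$$\Phi\,(\sigma\Phi)\,\nabla_\sigma h_M\,\nabla_\sigma\log h_M=4\sqrt{g\,\sigma g}\;v\sinh v .$$

For $|u|\le1$ we have $(u+v)\sinh(u+v)\le C(v\sinh v+u^2)$. Use (A.3) with $\psi(h)=M^{-1}\log h_M$, noting that $\nabla_\sigma h_M\,\nabla_\sigma\log h_M\le\nabla_\sigma h\,\nabla_\sigma\log h_M$. Together with (a) and $2\sqrt{g\,\sigma g}\le g+\sigma g$, this gives

$$\mathcal E(g,\log g)\le C(M\eta+K\langle g\rangle).$$

Also $\langle g\rangle\le\langle\Phi^2\rangle+\langle f\Phi\rangle\le C$. So (A.1) yields $\langle g\log g\rangle\le C(1+M\eta)$.

Let $B\ge1$ and $M\ge8B$. On the set where $|U|\le B$ and $\mathrm e^{M/2}<h\le\mathrm e^M$, we have $g\ge\mathrm e^{-B}f$ and $\log g\ge M/4$. Since $g\log g\ge-1$ everywhere, the $f$-mass of this set is at most $C\mathrm e^B(M^{-1}+\eta)$.

Sum this bound over $M=2M_0,4M_0,\dots$, where $M_0\ge4B$. Only $O(\log n)$ of the sets are non-empty, because $h\le\mathrm e^Bn!$ when $|U|\le B$. Using (b) for the set $|U|>B$, we find

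$$\langle f\,1_{h>\mathrm e^{M_0}}\rangle\le K\mathrm e^{-B}+C\mathrm e^B(M_0^{-1}+\eta\log n).$$

By (c), it follows that

$$\lim_{H\to\infty}\limsup_{n\to\infty}\langle f\,1_{h>H}\rangle=0.\tag{A.4}$$

We next show that $h$ is nearly constant. Fix $H$ and put $h^*=\min(h,H)$ and $\chi=\min(1,(2+U/B)_+)$. Then

$$\chi^2\le\mathrm e^{4B+1}\Phi\,(\sigma\Phi),\qquad|\nabla_\sigma\chi|\le|\nabla_\sigma U|/B,\qquad\nabla_\sigma(\chi h^*)=\chi\nabla_\sigma h^*+(\sigma h^*)\nabla_\sigma\chi .$$

By (A.1), and (A.3) with $\psi(h)=h^*/H$,

$$\operatorname{Var}(\chi h^*)\le2\mathrm e^{4B+1}H\eta+KH^2/B^2 .$$

By (A.2), $\langle(h^*-\chi h^*)^2\rangle\le CH^2\mathrm e^{-B}$. Letting $n\to\infty$ and then $B\to\infty$ shows that $\operatorname{Var}h^*\to0$.

Finally, put $c=\langle h^*\rangle$. Since $\langle f\rangle=1$,

$$\Big\langle\Big|f-\frac\Phi{\langle\Phi\rangle}\Big|\Big\rangle\le2\langle|f-c\Phi|\rangle\le2\langle f\,1_{h>H}\rangle+2\sqrt{\langle\Phi^2\rangle\operatorname{Var}h^*}.$$

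The lemma follows from (A.4). $\square$

## Appendix B. Sampling with and without Replacement

The following coupling by ranks is due to Hájek [27]. The constants $R$ and $b_0$ are those of Section 3.2.

**Lemma 10.** *For each $n$, let $\xi\in[-R,R]^n$ be an exchangeable random vector, and suppose that its empirical measure tends to $\nu_0$ in probability. Then $\xi$ can be coupled with $(S_1,\dots,S_n)$ so that $\max_j\mathbb E(\xi_j-S_j)^2\to0$ and*

$$\mathbb E\Big|\sum_j\big(\log\phi_{b_j}(\xi_j)-\log\phi_{b_j}(S_j)\big)\Big|\to0$$

*whenever $\|b\|_\infty\le b_0$ and both $|b|$ and $|\sum_jb_j|$ stay bounded.*

*Proof.* Sample $\xi^\uparrow$ independently of $S$, and arrange its entries in the same relative order as those of $S$. The resulting vector has the law of $\xi$, and the differences $\delta_j=\xi_j-S_j$ are exchangeable. The quantity $\mathbb E\delta_1^2$ is the expected squared quadratic Wasserstein distance between the two empirical measures, so it tends to zero.

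Exchangeability gives

$$\mathbb E\Big(\sum_jb_j\delta_j\Big)^2\le\Big(2|b|^2+\Big(\sum_jb_j\Big)^2\Big)\,\mathbb E\delta_1^2\to0 .$$

The function $\log\phi_{b_j}(s)-b_js$ has Lipschitz constant $O(b_j^2)$ on $[-R,R]$. The remaining terms therefore contribute at most $C|b|^2\,\mathbb E|\delta_1|\to0$.The claim about the logarithms is proved. $\square$

## References

1. F. J. Dyson, A Brownian-motion model for the eigenvalues of a random matrix, *J. Math. Phys.* 3 (1962).
2. C. F. Dunkl, Differential-difference operators associated to reflection groups, *Trans. Amer. Math. Soc.* 311 (1989).
3. M. Rösler and M. Voit, Markov processes related with Dunkl operators, *Adv. Appl. Math.* 21 (1998).
4. S. Andraus, M. Katori and S. Miyashita, Interacting particles on the line and Dunkl intertwining operator of type A: application to the freezing regime, arXiv:1202.5052.
5. A. P. Polychronakos, Lattice integrable systems of Haldane–Shastry type, *Phys. Rev. Lett.* 70 (1993).
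6. H. Frahm, Spectrum of a spin chain with inverse square exchange, *J. Phys. A* 26 (1993).
7. S. Andraus and S. Miyashita, Two-step asymptotics of scaled Dunkl processes, arXiv:1412.2832.
8. S. Andraus, Dunkl jump processes: relaxation and a phase transition, arXiv:1805.07755.
9. L. Langen, Uniform bounds on the Dunkl kernel, arXiv:2607.02176.
10. Z. Jiang, N. Jing, N. Liu and X. Wang, Absolute continuity of Dunkl intertwining measures via reflection chains, arXiv:2611.38408.
11. M. Voit and J. H. C. Woerner, Limit theorems for Bessel and Dunkl processes of large dimensions and free convolutions, arXiv:2009.13928.
12. J. Boursier, D. Chafaï and C. Labbé, Universal cutoff for Dyson Ornstein Uhlenbeck process, arXiv:2107.14452.
13. P. Biane, Processes with free increments, *Math. Z.* 227 (1998).
14. N. Noiry, Spectral measures of spiked random matrices, *J. Theoret. Probab.* 34 (2021).
15. J. Baik, G. Ben Arous and S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, *Ann. Probab.* 33 (2005).
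16. F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, *Adv. Math.* 227 (2011).
17. P. Bourgade and H.-T. Yau, The eigenvector moment flow and local quantum unique ergodicity, *Comm. Math. Phys.* 350 (2017).
18. M. Rösler and M. de Jeu, Asymptotic analysis for the Dunkl kernel, *J. Approx. Theory* 119 (2002).
19. M. Rösler, Dunkl operators: theory and applications, arXiv:math/0210366.
20. M. Rösler, Positivity of Dunkl's intertwining operator, *Duke Math. J.* 98 (1999).
21. M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
22. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
23. H. Lacoin, The cutoff profile for the simple exclusion process on the circle, *Ann. Probab.* 44 (2016).
24. P. Diaconis and M. Shahshahani, Generating a random permutation with random transpositions, *Z. Wahrsch. Verw. Gebiete* 57 (1981).
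25. F. Gao and J. Quastel, Exponential decay of entropy in the random transposition and Bernoulli–Laplace models, *Ann. Appl. Probab.* 13 (2003).
26. S. Aida and I. Shigekawa, Logarithmic Sobolev inequalities and spectral gaps: perturbation theory, *J. Funct. Anal.* 126 (1994).
27. J. Hájek, Some extensions of the Wald–Wolfowitz–Noether theorem, *Ann. Math. Statist.* 32 (1961).
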